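# EXACT BINOMIAL-TAIL RECOVERY WITH POSTERIOR LEARNING AT EVERY PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Clopper–Pearson (CP) bound is the exact test-set certificate for a fixed classifier. Foong et al. asked whether a PAC–Bayes bound can relax to it gracefully when posterior equals prior. Existing constructions treat finite libraries, and at a mixed prior they give up either exactness or learning. We show that both can be kept. At every confidence level of at least 95%, one deterministic formula in the empirical risk and the Kullback–Leibler (KL) complexity is valid for all sample sizes, hypothesis spaces, priors and losses in $[0,1]$. It evaluates CP at the rounded-up Gibbs error count, with the failure level multiplied by $e^{-\mathrm{KL}}$ and divided by a polynomially growing factor that equals one at zero KL. The formula is therefore exactly CP at the prior. It approaches CP uniformly as KL vanishes, and it has fast rates with no logarithm of the sample size. The proof shows that disagreement among hypotheses leaves part of CP's failure probability unused, and that this part pays for selecting any posterior. Two converses delimit the result. A polynomial correction is necessary, and replacing CP at the prior by Gaffke's sharper endpoint can make the bound vacuous for a classifier with a single error.

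## 1 INTRODUCTION

A classifier fixed before sampling has a binomial error count. Inverting the binomial tail gives the Clopper–Pearson bound $\mathrm{CP}_{N,\delta}(k)$ on its risk (Clopper & Pearson, 1934). For a countable class with prior $P$, a union bound certifies every classifier $h$ by $\mathrm{CP}_{N,\delta P(h)}(k_h)$ (Langford, 2005). PAC–Bayes bounds handle arbitrary priors and posteriors, with $\mathrm{KL}(Q\|P)$ in the role of $\log(1/P(h))$ (McAllester, 1999; Seeger, 2002; Catoni, 2007). They obtain this generality from exponential moments, and so they lose the exact binomial tail even when no selection takes place.

Foong et al. (2021) proved that no convex comparator avoids this loss. Their Open Problem 2 asks for a PAC–Bayes bound that relaxes gracefully to the binomial tail bound at $Q=P$. Anonymous (2026) gives two answers for finite libraries. The first learns, but is exact only at point-mass priors. The second is exact at every prior for a randomized count, but does not learn. That paper also proves that every rule exact for the randomized count assigns a bound tending to one to a perfect classifier. This suggests that exact recovery at mixed priors is incompatible with learning.

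We show that the two are compatible. With probability at least $1-\delta$, every posterior $Q$ satisfies

$$L(Q)\le \mathrm{CP}_{N,\delta_K}\big(\lceil N\widehat L_S(Q)\rceil\big),\qquad \delta_K=\frac{\delta e^{-K}}{1+C_\delta(K^{1/3}+K^2)},\qquad K=\mathrm{KL}(Q\|P). \tag{1}$$

A fixed split of $\delta$ between CP and a PAC–Bayes event cannot give (1), because CP alone may use all of $\delta$. However, it does so only when the hypotheses under the prior have identical losses, and then there is nothing to select. We prove that the unused probability is at least proportional to the prior's disagreement, and that selection costs no more than this. The split depends on the unknown data law, but it occurs only in the proof.

Our main contributions are:

- **Exact recovery with learning.** We prove (1) for $\delta\le1/20$, with no restriction on the hypothesis space or prior and no auxiliary randomness (Theorem 1). This answers Open Problem 2 at these confidence levels by a formula in empirical risk and KL alone. Any fixed monotone comparator bound can hold on the same event, at a constant cost in its confidence term.
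- **The unused failure probability.** We bound the lower tail of a sum of bounded variables by the binomial tail times a factor that decreases with the variance deficit (Proposition 2). This also gives a certificate with numerical constants (Theorem 3).
- **Limits of exact recovery.** The denominator in (1) must grow at least like $\sqrt K$ (Proposition 4). Requiring Gaffke's endpoint at the prior prevents learning, although that endpoint is deterministic (Theorem 5).

### 1.1 Related Work

The closest work is Anonymous (2026), whose Theorem 4, Proposition 42 and Theorem 5 are the three results described above. Its randomized count is exactly binomial under every data law, so disagreement releases no failure probability. The count in (1) is binomial for a fixed classifier and is less variable for a mixture. Our Theorem 5 adapts the previous-count argument of that paper's Theorem 44.

The comparator framework is due to Germain et al. (2009) and Bégin et al. (2016). It includes the bounds of Catoni (2007) and Maurer (2004). Blanchard & Fleuret (2007) extend union bounds to continuous classes, but certify one randomly drawn hypothesis. We require one event covering the Gibbs risks of all posteriors.

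Bentkus (2004) bounds tails of bounded sums by $e$ times a binomial tail. We need a factor below one. Our starting point is the conjecture of Gaffke (2005), proved by Vlassis & Thomas (2026). Fu et al. (2026) earlier combined that theorem with a deterministic estimate to obtain deviation inequalities for sums. Our deterministic estimate moves two coefficients at a time and locates a mode, a method used for gamma sums by Bock et al. (1987) and Roosta-Khorasani & Székely (2015). We apply it after an exponential change of variable, which produces the variance-dependent factor. Our choice of a reference posterior borrows the penalized minimization of Ekeland (1974).

## 2 PRELIMINARIES AND PROBLEM SETUP

Let $S=(Z_1,\dots,Z_N)\sim\mathcal D^N$, and let $\ell(h,z)\in[0,1]$ be jointly measurable. The prior $P$ is fixed before sampling. For a posterior $Q$, let $L(Q)$ and $\widehat L_S(Q)$ be its population and empirical Gibbs risks, and put

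$$K_Q=\mathrm{KL}(Q\|P),\qquad k_Q=\lceil N\widehat L_S(Q)\rceil .$$

We consider posteriors with $K_Q<\infty$; all others receive the bound one. For $k\in\{0,\dots,N\}$, define

$$B(k,r)=\Pr\{\mathrm{Bin}(N,r)\le k\},\qquad \mathrm{CP}_{N,\alpha}(k)=\max\{r\in[0,1]:B(k,r)\ge\alpha\}.$$

Thus $r\le\mathrm{CP}_{N,\alpha}(k)$ exactly when $B(k,r)\ge\alpha$.

Write $v(r)=r(1-r)$, and let $\bar\Phi$ be the standard normal upper tail. Let $\mathrm{kl}_+(x,r)$ be the binary relative entropy $\mathrm{kl}(x,r)$ for $x<r$, and zero otherwise. It is jointly convex and nonincreasing in $x$.

A *monotone comparator* is a proper, convex, lower-semicontinuous function $f:[0,1]^2\to\mathbb R\cup\{+\infty\}$ that is nonincreasing in its first argument and satisfies

$$\mathbb E_{J\sim\mathrm{Bin}(N,r)}\,e^{Nf(J/N,r)}\le1\qquad\text{for every } r\in[0,1].$$

Examples are $\mathrm{kl}_+-N^{-1}\log(2\sqrt N)$ and Catoni's $f_\beta(x,r)=-\beta x-\log(1-r+re^{-\beta})$ for $\beta>0$. Keeping only the terms with $J\le k$ gives

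$$e^{Nf(k/N,r)}B(k,r)\le1 \qquad\text{whenever } B(k,r)>0. \tag{2}$$

## 3 EXACT RECOVERY WITH POSTERIOR LEARNING

### 3.1 One Formula for Every Prior

**Theorem 1** (PAC–Bayes binomial tail bound)**.** *For each $\delta\in(0,1/20]$ there is a finite constant $C_\delta$ with the following property. Define $\delta_K$ by (1). Fix any $N\ge1$, hypothesis space, prior, loss and data law, and any monotone comparator $f$. On one event of probability at least $1-\delta$, every posterior $Q$ satisfies*

$$L(Q)\le\mathrm{CP}_{N,\delta_{K_Q}}(k_Q)\qquad\text{and}\qquad Nf\big(\widehat L_S(Q),L(Q)\big)\le K_Q+C_\delta .$$

Since $\delta_0=\delta$, the bound at $Q=P$ is CP at the original confidence level. For a point-mass prior and binary loss, it is the classical test-set bound.

Write $U=\mathrm{CP}_{N,\delta_K}(k)$ and $c=\mathrm{CP}_{N,\delta}(k)$. Appendix A shows that

$$0\le U-c\le\Big(c-\frac kN\Big)\log\frac{\delta}{\delta_K},\qquad N\,\mathrm{kl}_+\Big(\frac kN,U\Big)\le K+2\log(1+K)+O_\delta(1). \tag{3}$$

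The first inequality gives graceful recovery. As $K\to0$, the relative increase over the CP width tends to zero, uniformly in $N$ and $k$. The second gives fast-rate learning with coefficient one on KL.

For example, take the task in Theorem 5 of Anonymous (2026), with constant loss vector $(0,1)$ and a uniform prior. The perfect classifier now receives the bound $1-(\delta_{\log2})^{1/N}=O(1/N)$.

### 3.2 Where Does the Failure Probability Come From?

For a random variable $X\in[0,1]$ with mean $r\in(0,1)$, define its *variance deficit*

$$\omega(X)=\frac{\mathbb E[X(1-X)]}{v(r)}=1-\frac{\operatorname{Var}X}{v(r)}\in[0,1].$$

If $X=\mathbb E_{h\sim P}\ell(h,Z)$ with binary losses, then $2\,\mathbb E[X(1-X)]$ is the probability that two independent draws from $P$ have different losses at $Z$.

**Proposition 2** (Binomial comparison with a variance gain)**.** *Let $X_1,\dots,X_N$ be independent copies of $X\in[0,1]$, with mean $r\in(0,1)$. If $k\ge0$ is an integer and $B(k,r)\le1/20$, then*

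$$\Pr\Big\{\sum_{i=1}^N X_i\le k\Big\}\le B(k,r)\,e^{-\omega(X)/30}.$$

*Proof idea for Theorem 1.* Proposition 2 leaves a failure probability of order $\delta\omega$ unused at the prior. Now condition on one hypothesis having an unusually small error count. The prior's CP bound then fails too, except with probability proportional to that hypothesis's disagreement with the prior. Hence the large-deviation part of a PAC–Bayes moment, restricted to samples where CP holds, has expectation $O(\omega)$. Markov's inequality at level $\delta\omega$ gives a threshold in which $\omega$ cancels.

One difficulty remains. A posterior close to $P$ can have a much smaller CP width than $P$, for instance by discarding a rare hypothesis with high risk. We therefore run the argument at a reference posterior that nearly minimizes a penalized width. Appendix D gives the proof.

### 3.3 A Version with Numerical Constants

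The constant $C_\delta$ can be computed from the proof, but it is very large. A shorter argument gives numerical constants when the certificate may also use the prior's empirical risk.

**Theorem 3** (Explicit recovery)**.** *Fix $\delta\in(0,1/20]$ and $\beta>0$. With probability at least $1-\delta$, every posterior satisfies both*

$$L(Q)\le\mathrm{CP}_{N,\delta}(k_P)+\widehat L_S(Q)-\widehat L_S(P)+4\sqrt{\frac{K_Q\log(18/\delta)}{N}}, \tag{4}$$

$$Nf_\beta\big(\widehat L_S(Q),L(Q)\big)\le K_Q+\log\frac{e^\beta+31N\beta^2}{\delta}. \tag{5}$$

At $Q=P$, inequality (4) is exactly CP. At fixed KL, its width above the empirical risk is $O(N^{-1/2})$.

## 4 LIMITS OF EXACT RECOVERY

### 4.1 A Polynomial Correction Is Necessary

The union bound for countable classes suggests the level $\delta e^{-K}$. For general posteriors, that level is invalid.

**Proposition 4** (Necessary correction)**.** *Fix $\delta\in(0,1/2)$ and let $\bar\Phi(z)=\delta$. Let $\alpha:[0,\infty)\to(0,1)$ be nonincreasing. Suppose that, for every $N$ and every finite binary-loss task, $L(Q)\le\mathrm{CP}_{N,\alpha(K_Q)}(k_Q)$ holds for all $Q$ with probability at least $1-\delta$. Then*

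$$\alpha(K)\le\bar\Phi\big(\sqrt{z^2+2K}\big)\qquad\text{for every }K>0.$$

By Mills' ratio, the right side is strictly below $\delta e^{-K}$ and is $O_\delta(e^{-K}/\sqrt K)$. Thus the form $\log(1/\delta_K)=K+\Theta(\log K)$ in Theorem 1 is optimal as $K\to\infty$.

### 4.2 A Sharper Prior Endpoint Prevents Learning

For $x\in[0,1]^N$, Gaffke's endpoint $\mathrm{GA}_{N,\delta}(x)$ is the $(1-\delta)$-quantile of $D_0+\sum_iD_ix_i$, where $(D_0,\dots,D_N)$ is uniform on the simplex. It equals CP on binary samples and adapts to the variance otherwise (Ming et al., 2026).

Anonymous (2026, Corollary 81) shows that recovering this endpoint rules out width $O(N^{-1/2})$ on one task. Under exact recovery, the width need not vanish at all.

**Theorem 5** (Gaffke recovery forces a vacuous bound)**.** *Fix $N\ge1$, $\delta\in(0,1)$, and the uniform prior $P$ on two classifiers. Let $U(S,Q)\in[0,1]$ be any deterministic rule that covers all posteriors simultaneously with probability at least $1-\delta$, under every law of the loss vector in $\{0,1\}^2$. Suppose that $U(S,P)\le\mathrm{GA}_{N,\delta}(x)$ on every sample, where $x_i$ is the prior-averaged loss at $Z_i$.*

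*Let $Q_1$ be the point mass at the first classifier. Then $U(S,Q_1)=1$ on every sample that contains $(1,1)$ and does not contain $(0,0)$.*

Suppose the loss vector is $(1,1)$ with probability $p$ and $(0,1)$ otherwise. The first classifier has risk $p$ and KL complexity $\log2$, yet its bound is one with probability at least $1-(1-p)^N$. Gaffke's test can use all of $\delta$ on laws supported on $\{1/2,1\}$, although the classifiers disagree there. Proposition 2 excludes this behavior for the endpoint in (1).

## 5 DISCUSSION AND CONCLUSION

The binomial tail bound is the zero-KL case of a PAC–Bayes bound that is deterministic, applies to every prior, and learns at fast rates. The obstructions for randomized counts and for Gaffke's endpoint have a common cause: each test can exhaust the failure probability while the hypotheses still disagree. CP at the rounded Gibbs count cannot.

The result is structural, and we do not claim numerical gains over existing bounds at moderate KL. The exponents $1/3$ and $2$ in (1) are not shown to be optimal. Proposition 4 only forces a correction of order $K$ near zero and $\sqrt K$ at infinity. The threshold $1/20$ is also not optimized, although some restriction is necessary. With $N=2$ and constant loss $1/2$, the endpoint $\mathrm{CP}_{2,\delta}(1)=\sqrt{1-\delta}$ is invalid for $\delta>3/4$.

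## PROOF GUIDE AND NOTATION

Appendix A collects binomial estimates. Appendix B proves Proposition 2, and Appendix C extends it to noninteger thresholds. Appendix D proves Theorem 1. Appendix E proves Theorem 3, and Appendix F proves the two converses.

Put $s(r)=\sqrt{1+Nv(r)}$. The letter $C$ denotes a finite constant that depends only on $\delta$ and may change between occurrences. We write $\mathbb E_Q$ for integration over $h\sim Q$, and $L_h,\widehat L_h$ for the risks of $h$. *Change of measure* means the inequality $\mathbb E_QF\le K_Q+\log\mathbb E_Pe^F$.

**Reduction to binary losses.** Replace $h$ by a pair $(h,y)$ with $y\in(0,1)$ and loss $\mathbf 1\{y<\ell(h,z)\}$. Replace $P$ and each $Q$ by their products with the uniform law. Both risks and the KL divergence are unchanged. We may therefore assume binary losses in Appendices D and E.

## A BINOMIAL ESTIMATES

**Lemma 6.** *The following statements hold.*

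(a) *For all $k$ and $r$,*
$$\bar\Phi\big(\sqrt{2N\,\mathrm{kl}_+(k/N,r)}\big)\le B(k,r)\le e^{-N\mathrm{kl}_+(k/N,r)}.$$
*Consequently, $\Pr\{N\,\mathrm{kl}_+(J/N,r)\ge x\}\le e^{-x}$ for $J\sim\mathrm{Bin}(N,r)$.*

(b) *For $0\le x<r<1$,*
$$\frac{(r-x)^2}{2(v(r)+r-x)}\le\mathrm{kl}(x,r)\le\frac{(r-x)^2}{v(r)}.$$

(c) *For $k<N$ and $0<r\le m<1$,*
$$|\partial_rB(k,r)|\le \frac{CN}{s(r)},\qquad B(k,m)\le B(k,r)\exp\Big\{-\frac{(m-r)(Nr-k)}{v(r)}\Big\}.$$

(d) *Suppose $0<r<1$ and $B(k,r)\le1/20$. Put $d=Nr-k$. Then*
$$N\,\mathrm{kl}_+(k/N,r)\ge1.35,\qquad d\ge\tfrac12,\qquad d^2\ge Nv(r),\qquad d\ge s(r)/3.$$

*Proof.* (a) The upper bound is Chernoff's inequality. For $1\le k<N$ and $0<r<1$, Zubkov & Serov (2013) prove
$$B(k,r)\ge\bar\Phi\big(\operatorname{sgn}(Nr-k)\sqrt{2N\,\mathrm{kl}(k/N,r)}\big),$$
which implies the lower bound. For $k=0$, Chernoff's inequality is an equality, and $\bar\Phi(\sqrt{2x})\le e^{-x}$. The other boundary cases are immediate.

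(b) For the lower bound, use $\mathrm{kl}(x,r)=\int_x^r(y-x)/v(y)\,dy$ and $v(y)\le v(r)+r-x$. The upper bound compares relative entropy with the $\chi^2$ divergence.

(c) We have $-\partial_rB(k,r)=N\Pr\{\mathrm{Bin}(N-1,r)=k\}$. The standard bound $C/\sqrt{1+(N-1)v(r)}$ on binomial atoms gives the first claim. For $J\sim\mathrm{Bin}(N,y)$,
$$-\partial_y\log B(k,y)=\frac{\mathbb E[Ny-J\mid J\le k]}{v(y)}\ge\frac{Ny-k}{v(y)}.$$
The last expression is the derivative of the convex function $y\mapsto N\,\mathrm{kl}(k/N,y)$, so it is nondecreasing. Integrate over $[r,m]$.

(d) Since $\bar\Phi(\sqrt{2.7})>1/20$, part (a) gives the first claim and $d>0$. Part (b) then gives $d^2\ge1.35Nv(r)$. Since $0\le k\le N-1$,
$$Nv(r)\ge\tfrac12\min\{Nr,N(1-r)\}\ge\tfrac12\min\{d,1-d\}.$$
If $d<1/2$, these inequalities give $d\ge0.675$, a contradiction. Finally, $s(r)^2\le4d^2+d^2$. □

To obtain the first inequality in (3) for $k<N$, apply (c) and (d) with $r=c$ and $m=U$. They give $\delta_K\le\delta\exp\{-N(U-c)/d\}$, where $d=Nc-k$. For $k=N$, both endpoints are one. The second inequality in (3) follows from the upper bound in (a).

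## B THE BINOMIAL COMPARISON

### B.1 Gaffke's statistic

Let $E_0,E_1,\dots$ be independent standard exponential variables. Vlassis & Thomas (2026) prove the following; see also Ming et al. (2026, Theorem 2.1). If $Y_1,\dots,Y_N$ are independent and nonnegative with means at most one, then the statistic $\Pr_E\{\sum_i(Y_i-1)E_i\le E_0\}$ is at most $\alpha$ with probability at most $\alpha$, for every $\alpha\in[0,1]$.

For $m\in(0,1)$ and $y\in[0,1]^N$, define
$$G_m(y)=\Pr\Big\{(1-m)E_0+\sum_{i=1}^N(y_i-m)E_i\ge0\Big\}.$$
Taking $Y_i=(1-y_i)/(1-m)$ shows that, for independent $y_i\in[0,1]$ with mean $m$,
$$\Pr\{G_m(y)\le\alpha\}\le\alpha. \tag{6}$$

The function $G_m$ is continuous in $m$ and nondecreasing in each $y_i$. At a binary vector with $k<N$ ones, it equals $\Pr\{\mathrm{Beta}(k+1,N-k)\ge m\}=B(k,m)$.

### B.2 Locating a mode

**Lemma 7.** *Let $n\ge5$, and let $b_1,\dots,b_n$ be nonzero. Suppose $b_1>0$, $b_n=\min_ib_i$, and $\sum_{i<n}b_i\le0$. Then the density of $\sum_{i=1}^nb_iE_i$ has nonpositive derivative at zero.*

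*Proof.* Let $p$ be the density of $V=\sum_{i<n}b_iE_i$, and let $p_b$ be the density of $V+bE_n$. These densities are log-concave, being convolutions of log-concave densities. They are twice continuously differentiable because they have at least four exponential factors. They are positive because $V$ has coefficients of both signs.

Differentiating the convolution gives
$$p=p_b+bp_b'. \tag{7}$$
A size-biased standard exponential is a sum of two independent ones. Hence $xp(x)=\sum_{i<n}b_ip_{b_i}(x)$. At $x=0$, this identity and (7) give
$$\sum_{i<n}b_i^2p_{b_i}'(0)=p(0)\sum_{i<n}b_i\le0.$$
So $p_{b_i}'(0)\le0$ for some $i<n$.

Let $\varphi$ be the density of $V+b_nE_n+b_iE_{n+1}$. As in (7), $p_{b_n}=\varphi+b_i\varphi'$ and $p_{b_i}=\varphi+b_n\varphi'$. Log-concavity of $\varphi$ gives
$$p_{b_n}'p_{b_i}-p_{b_n}p_{b_i}'=(b_i-b_n)\big(\varphi\varphi''-(\varphi')^2\big)\le0.$$
Evaluating at zero yields $p_{b_n}'(0)\le0$. □

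### B.3 Binary samples remain extremal after a concave transformation

For $1\le k\le N-1$, put $a=k+2$ if $k\in\{1,N-1\}$, and $a=k+3$ otherwise. For $\rho\in(0,1)$, put
$$\theta=1-\rho,\qquad\psi(x)=\frac{1-\rho^x}{\theta}.$$
The map $\psi$ is increasing and concave, and it fixes $0$ and $1$.

**Lemma 8.** *Suppose $m\in(0,1)$ satisfies*
$$a(1-m)\le\rho(N+2-a)m. \tag{8}$$
*Then $G_m(\psi(x_1),\dots,\psi(x_N))\le B(k,m)$ for all $x\in[0,1]^N$ with $\sum_ix_i\le k$.*

*Proof.* By monotonicity, assume $\sum_ix_i=k$. If $x$ is not binary, it has at least two coordinates in $(0,1)$. Call the two smallest of these $x_1,x_2$, and replace them by
$$x_1'=(x_1+x_2-1)_+,\qquad x_2'=\min\{1,x_1+x_2\}.$$
This preserves the sum and reduces the number of nonbinary coordinates. It therefore suffices to show that each such move does not decrease $G_m$.

Put $b(x)=\psi(x)-m$. Only finitely many arguments occur along the moves. Increasing $m$ preserves (8), so by continuity we may assume that $b$ is nonzero at all of them. With $\lambda=\theta/(1-\theta m)$,
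$$1-\lambda b(x)=\frac{\rho^x}{1-\theta m}>0. \tag{9}$$

Write $b_i=b(x_i)$ and $b_i'=b(x_i')$ for $i=1,2$. By (9), $(1-\lambda b_1)(1-\lambda b_2)=(1-\lambda b_1')(1-\lambda b_2')$. Hence
$$\gamma:=b_1+b_2-b_1'-b_2'=\lambda(b_1b_2-b_1'b_2'),$$
and $\gamma\ge0$ by concavity of $\psi$.

Consider the list of $N+3$ arguments
$$1,\ x_1,\dots,x_N,\ x_1',\ x_2'. \tag{10}$$
Let $p$ be the density of the sum of independent exponentials whose coefficients are the values of $b$ on this list. By (7), the operator $1+b\,\partial$ removes the summand with coefficient $b$. The sums defining $G_m$ after and before the move therefore have densities
$$(1+b_1\partial)(1+b_2\partial)p\qquad\text{and}\qquad(1+b_1'\partial)(1+b_2'\partial)p.$$
Their difference is $(\gamma/\lambda)(p''+\lambda p')$. Integrating over $[0,\infty)$ shows that the move changes $G_m$ by
$$-\frac\gamma\lambda\{p'(0)+\lambda p(0)\}.$$

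It remains to show that $e^{\lambda t}p(t)$ has nonpositive derivative at $t=0$. This function is proportional to the density of the exponential sum with coefficients
$$\tilde b(x)=\frac{b(x)}{1-\lambda b(x)}=\frac{(1-\theta m)\rho^{-x}-1}{\lambda},$$
where $x$ runs through (10). The function $\tilde b$ is increasing and convex, with
$$\tilde b(0)=-m(1-\theta m),\qquad\tilde b(1)=(1-m)(1-\theta m)/\rho>0.$$

Delete a smallest entry of (10). We claim that the remaining $N+2$ entries sum to at most $a$. The full list sums to $1+k+x_1+x_2\le k+3$. If $k=1$, then $x_1+x_2\le1$, so the sum is at most $k+2$. If $k=N-1$, the deficits $1-x_i$ sum to one, so no $x_i$ is zero and $x_1+x_2\ge1$. The smallest entry is then $x_1'=x_1+x_2-1$, and deleting it leaves $k+2$.

By convexity, the remaining values of $\tilde b$ sum to at most $a\tilde b(1)+(N+2-a)\tilde b(0)$. This is nonpositive by (8), so Lemma 7 applies. □

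### B.4 Proof of Proposition 2

Write $\omega=\omega(X)$ and $d=Nr-k$. The hypothesis implies $k<N$.

If $k=0$, use
$$\Pr\{X=0\}\le\mathbb E(1-X)^2=(1-r)(1-r\omega). \tag{11}$$
Raising this to the power $N$ proves the claim, since $Nr\ge1/2$ by Lemma 6(d).

Now let $1\le k\le N-1$ and $\mu=a/(N+2)\in(k/N,1)$. We first check that
$$N\,\mathrm{kl}(k/N,\mu)\le1.27. \tag{12}$$
If $a=k+2$, the left side is $N\log(1+2/N)-k\log(1+2/k)\le2-\log3$.

If $a=k+3$, put $j=N-k\ge2$. Using $\log x\le(x-1/x)/2$ for $x\ge1$,
$$\begin{aligned}N\,\mathrm{kl}(k/N,\mu)&=N\log\Big(1+\frac2N\Big)+j\log\frac j{j-1}-k\log\Big(1+\frac3k\Big)\\&\le3+\frac1{2(j-1)}-\frac2{k+j+2}-k\log\Big(1+\frac3k\Big).\end{aligned}$$
There are four cases:

- For $k\ge4$, this is at most $3.5-4\log(7/4)<1.27$.
- For $k=3$, it is at most $3.25-3\log2<1.18$.
- For $k=2$ and $j\ge3$, it is at most $3-2\log(5/2)<1.17$.
- For $k=j=2$, the exact value is $2\log(9/5)<1.18$.

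This proves (12).

Lemma 6(d) and (12) imply $r>\mu$. Set
$$\beta=\operatorname{logit}r-\operatorname{logit}\mu>0,\qquad\rho=e^{-\beta}.$$
Then (8) holds for every $m\in[r,1)$. The derivative of $N\,\mathrm{kl}(k/N,y)$ with respect to $\operatorname{logit}y$ is $Ny-k$, which is at most $d$ on $[\mu,r]$. Hence $\beta d\ge1.35-1.27=0.08$. Since $\theta\ge\beta/(1+\beta)$ and $d\ge1/2$,
$$\theta d\ge\Big(\frac1{\beta d}+\frac1d\Big)^{-1}\ge\frac1{15}.$$

For $x\in[0,1]$, every nonconstant term in the binomial series of $(1-\theta)^x$ is nonpositive. Keeping the terms through $\theta^2$ gives $\psi(x)\ge x+\theta x(1-x)/2$. Therefore
$$m:=\mathbb E\psi(X)\ge r+\tfrac12\theta\omega v(r).$$
Also $m<1$, because $X$ is not almost surely one. Lemma 8, inequality (6) and Lemma 6(c) now give
$$\Pr\Big\{\sum_iX_i\le k\Big\}\le B(k,m)\le B(k,r)e^{-\theta d\omega/2}\le B(k,r)e^{-\omega/30}.\qquad\square$$

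## C THRESHOLDS BETWEEN INTEGER COUNTS

A small change of posterior can move the empirical count across an integer. We therefore need a threshold that grows linearly as the risk passes a CP endpoint.

Fix $\alpha\in[\delta/2,\delta]$ and write $c_j=\mathrm{CP}_{N,\alpha}(j)$. For $r\in[0,1]$, let $t_\alpha(r)$ be the largest of the following candidates:

- the number $-1$;
- the number $\min\{1/4,\,1-\sqrt{(1-r)^N/\alpha}\}$, if $r\ge c_0$;
- the numbers $jr/c_j$, for those $1\le j<N$ with $r\ge c_j$.

Define the width $w_\alpha(r)=Nr-t_\alpha(r)$. Each candidate is continuous on a closed set of pairs $(\alpha,r)$. Thus $w_\alpha(r)$ is jointly lower semicontinuous.

**Lemma 9.** *Uniformly in $N$ and $\alpha\in[\delta/2,\delta]$, the following hold.*

(i) *For independent copies $X_i$ of $X\in[0,1]$ with mean $r\in(0,1)$,*
$$\Pr\Big\{Nr-\sum_iX_i\ge w_\alpha(r)\Big\}\le\alpha e^{-\omega(X)/30}.$$

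(ii) *For every $r\in[0,1]$, we have $s(r)/6\le w_\alpha(r)\le2s(r)/\sqrt\delta$.*

(iii) *If $\varepsilon\ge0$, $j\in\{0,\dots,N\}$ and $Nr-j\le w_\alpha(r)+\varepsilon s(r)$, then $B(j,r)\ge\alpha-C\varepsilon$.*

*Proof.* (i) The event is $\{\sum_iX_i\le t\}$, where $t=t_\alpha(r)$. It is empty if $t=-1$.

If $t=jr/c_j$, apply Proposition 2 to $X'=c_jX/r$. Its mean is $c_j$, and
$$1-\omega(X')=(1-\omega(X))\frac{c_j(1-r)}{r(1-c_j)}\le1-\omega(X).$$

For the remaining candidate, the event implies $\prod_i(1-X_i)\ge1-t\ge\sqrt{(1-r)^N/\alpha}$. Markov's inequality for the squared product and the identity in (11) bound its probability by $\alpha(1-r\omega(X))^N$. This suffices because $Nr\ge Nc_0\ge1/2$.

(ii) For the lower bound, consider each candidate. For $j\ge1$, Lemma 6(d) and $v(r)\le(r/c_j)v(c_j)$ give
$$Nr-\frac{jr}{c_j}=\frac r{c_j}(Nc_j-j)\ge\frac r{c_j}\cdot\frac{s(c_j)}3\ge\frac{s(r)}3.$$
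If $r\ge c_0$, then $Nr\ge1/2$, so $Nr-1/4\ge Nr/2\ge s(r)/6$. Finally, $Nr+1\ge s(r)$.

For the upper bound, let $k<N$ be the largest index with $c_k\le r$, or let $k=-1$ if there is none. Then $t_\alpha(r)\ge k$ and $B(k+1,r)\ge\alpha$. Chebyshev's inequality gives $Nr-k-1\le\sqrt{Nv(r)/\alpha}$. Hence
$$w_\alpha(r)\le1+\sqrt{2Nv(r)/\delta}\le2s(r)/\sqrt\delta.$$

(iii) We may assume $j<N$ and $r>c_j$, since otherwise $B(j,r)\ge\alpha$. By enlarging $C$, we may also assume that $\varepsilon$ is below a small constant depending on $\delta$. Part (ii) gives $Nr-j\le C\sqrt{1+Nr}$, so $Nr\le C(j+1)$. The hypothesis says that $t_\alpha(r)\le j+\varepsilon s(r)$.

If $j=0$, then $s(r)\le C$, so $t_\alpha(r)\le C\varepsilon<1/4$. The second candidate gives $1-\sqrt{B(0,r)/\alpha}\le C\varepsilon$, which implies the claim.

If $j\ge1$, then $jr/c_j\le j+\varepsilon s(r)$. Hence
$$N(r-c_j)\le\frac{Nc_j}j\,\varepsilon s(r)\le C\varepsilon s(r).$$
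For $y\in[c_j,r]$, it follows that $s(y)^2\ge s(r)^2-C\varepsilon s(r)\ge s(r)^2/2$. Integrating the derivative bound of Lemma 6(c) over this interval gives $\alpha-B(j,r)\le C\varepsilon$. □

## D PROOF OF THEOREM 1

Assume binary losses, and write
$$u_h=N(L_h-\widehat L_h),\qquad u_Q=\mathbb E_Qu_h,\qquad\Lambda_h=N\,\mathrm{kl}_+(\widehat L_h,L_h).$$
We will choose constants $A>0$ and $\kappa\in(0,1/8]$ in Step 7. The constants in Steps 2–6 do not depend on these choices.

**Step 1: choose a reference posterior.** Let $\mathcal Q=\{Q:K_Q\le\kappa\}$. For $Q\in\mathcal Q$, put
$$\tau_Q=K_Q^{1/3},\qquad\alpha_Q=\delta(1-\tau_Q)\in[\delta/2,\delta],\qquad w_Q=w_{\alpha_Q}(L(Q)).$$
There is $R\in\mathcal Q$ such that
$$w_R(1+A\tau_R)\le w_Q(1+2A\tau_Q)\qquad\text{for every }Q\in\mathcal Q. \tag{13}$$

To see this, take a sequence $Q_n$ approaching the infimum of the right side. If $\tau_{Q_n}\to0$, Pinsker's inequality gives $L(Q_n)\to L(P)$. Lower semicontinuity of the width then shows that $R=P$ works. Otherwise $\tau_{Q_n}$ is bounded away from zero along a subsequence. Since $w_{Q_n}\ge1/6$, a sufficiently late member of that subsequence works.

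The posterior $R$ depends on $\mathcal D$ but not on $S$. Put
$$g(z)=\mathbb E_R\ell(h,z),\qquad v_R=v(L(R)),\qquad s_R=s(L(R)),\qquad\sigma^2=\mathbb E[g(Z)(1-g(Z))].$$

**Step 2: find the unused failure probability.** Let $\mathcal E_1=\{u_R<w_R\}$. We define $\xi\in[0,1]$ and $\chi_h\in[0,1]$ such that
$$\Pr(\mathcal E_1^c)\le\delta\Big(1-\frac\xi{61}\Big),\qquad\mathbb E_P\chi_h\le\xi,\qquad\sigma^2\le\xi v_R. \tag{14}$$

If $Nv_R\le\delta/72$, take $\xi=1$ and $\chi_h\equiv1$. Chebyshev's inequality and $w_R\ge1/6$ give $\Pr(\mathcal E_1^c)\le36Nv_R\le\delta/2$. Thus (14) holds.

Otherwise, put $\omega=\sigma^2/v_R$ and
$$\chi_h=\min\Big\{1,\frac{\mathbb E|\ell(h,Z)-g(Z)|}{v_R}\Big\},\qquad\xi=\min\{1,2\omega+\tau_R\}.$$
Lemma 9(i) gives
$$\Pr(\mathcal E_1^c)\le\delta(1-\tau_R)e^{-\omega/30}\le\delta e^{-\xi/60}\le\delta(1-\xi/61).$$
Binary losses satisfy $\mathbb E_R|\ell(h,z)-g(z)|=2g(z)(1-g(z))$, so $\mathbb E_R\chi_h\le2\omega$. Pinsker's inequality gives $\mathrm{TV}(P,R)\le\tau_R$, and hence $\mathbb E_P\chi_h\le\xi$. The last part of (14) follows from $\omega\le\xi$.

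**Step 3: a large individual deviation usually breaks the reference bound.** Let $J_h=N\widehat L_h$ and $x_0=(32/\delta)(1+72/\delta)$. We claim that, for each $h$,
$$\Pr(\mathcal E_1\mid J_h)\le68\chi_h\qquad\text{on }\{\Lambda_h>x_0\}. \tag{15}$$

This is trivial if $\chi_h>1/2$. Suppose $\chi_h\le1/2$, so that we are in the second case of Step 2. Then $|L_h-L(R)|\le\chi_hv_R$, which gives $v(L_h)\ge v_R/2$. If $u_h<2w_R$, Lemmas 6(b) and 9(ii) imply
$$\Lambda_h\le\frac{8w_R^2}{Nv_R}\le x_0.$$
Thus on $\{\Lambda_h>x_0\}$ we have $u_h\ge2w_R\ge s_R/3$.

Put
$$a_1=\mathbb E[1-g(Z)\mid\ell(h,Z)=1],\qquad a_0=\mathbb E[g(Z)\mid\ell(h,Z)=0].$$
Then $\chi_hv_R=L_ha_1+(1-L_h)a_0\ge v(L_h)(a_0+a_1)$. Hence $a_0+a_1\le2\chi_h\le1$.

The variable $Y=u_h-u_R$ is the centered sum of the terms $g(Z_i)-\ell(h,Z_i)$. Given $J_h$, the sample consists, up to order, of $J_h$ independent draws on which $h$ errs and $N-J_h$ independent draws on which it does not. Since $J_h=NL_h-u_h$,
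$$\mathbb E[Y\mid J_h]=u_h(a_0+a_1),$$
$$\operatorname{Var}(Y\mid J_h)\le J_ha_1+(N-J_h)a_0\le\chi_h(Nv_R+2u_h).$$
On $\mathcal E_1$ we have $Y>u_h/2$. Markov's inequality for $Y^2$ therefore gives
$$\Pr(\mathcal E_1\mid J_h)\le4\chi_h\Big(2+\frac{Nv_R}{u_h^2}+\frac2{u_h}\Big)\le4\chi_h(2+9+6).$$
This proves (15).

**Step 4: construct the common event.** Let $\phi(x)=e^x(x+2)^{-3/2}$ for $x\ge0$. Its logarithm is convex, with derivative at least $1/4$. Define
$$T_h=\phi(\Lambda_h)+e^{Nf(\widehat L_h,L_h)}.$$
By Lemma 6(a), $\Lambda_h$ is stochastically dominated by a standard exponential. Hence
$$\mathbb ET_h\le\int_0^\infty(x+2)^{-3/2}dx+1<3.$$
On $\{\Lambda_h\le x_0\}$, inequality (2) and Lemma 6(a) give $T_h\le\phi(x_0)+1/\bar\Phi(\sqrt{2x_0})\le C$.

Both $T_h$ and $\Lambda_h$ are functions of $J_h$. So (14), (15) and Fubini's theorem give
$$\mathbb E\Big[\mathbf 1_{\mathcal E_1}\,\mathbb E_P\big[T_h\mathbf 1\{\Lambda_h>x_0\}\big]\Big]\le204\,\xi.$$
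Independence of the observations also gives
$$\mathbb E\big[\mathbb E_R(u_h-u_R)^2\big]\le N\sigma^2\le\xi s_R^2.$$

Apply Markov's inequality to these two random variables at the thresholds $204\cdot122/\delta$ and $122s_R^2/\delta$. Each application removes probability at most $\delta\xi/122$ from $\mathcal E_1$. By (14), what remains is an event $\mathcal E$ of probability at least $1-\delta$ on which
$$u_R<w_R,\qquad\mathbb E_PT_h\le C,\qquad\mathbb E_R(u_h-u_R)^2\le Cs_R^2. \tag{16}$$
The rest of the proof is deterministic on $\mathcal E$.

**Step 5: bound all posteriors up to a constant factor.** Change of measure, Jensen's inequality and (16) give $Nf(\widehat L_S(Q),L(Q))\le K_Q+C$. This is the second assertion of the theorem.

The same argument gives $\mathbb E_Q\log\phi(\Lambda_h)\le K_Q+C$. Put $\bar\Lambda=\mathbb E_Q\Lambda_h$. The derivative bound on $\log\phi$ first yields $\bar\Lambda\le C(1+K_Q)$. Jensen's inequality then yields
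$$\bar\Lambda\le K_Q+\tfrac32\log(1+K_Q)+C. \tag{17}$$

By monotonicity and convexity, $N\,\mathrm{kl}_+(k_Q/N,L(Q))\le\bar\Lambda$. Lemma 6(a) and the Gaussian tail estimate $\bar\Phi(\sqrt{2x})\ge e^{-x}/(C\sqrt{1+x})$ now give
$$B(k_Q,L(Q))\ge\frac{e^{-K_Q}}{C(1+K_Q)^2}. \tag{18}$$

**Step 6: compare nearby posteriors with the reference.** Let $Q\in\mathcal Q$ and $q=dQ/dP$. We first show that
$$\mathbb E_P\big[(\sqrt q-1)^2(1+\Lambda_h)\big]\le C\tau_Q^2. \tag{19}$$
Put $\eta=q\log q-q+1$. Then $\mathbb E_P\eta=K_Q\le1$ and $\eta\ge(\sqrt q-1)^2$. By (16), $\mathbb E_Pe^{3\Lambda_h/4}\le C$.

On $\{q\le4\}$ we have $|\sqrt q-1|^3\le\eta$. Hölder's inequality bounds the contribution of this set by
$$K_Q^{2/3}\big(\mathbb E_P(1+\Lambda_h)^3\big)^{1/3}\le CK_Q^{2/3}.$$
On $\{q>4\}$ we have $\eta\ge1$ and $q\log q\le3\eta$. Young's inequality $xy\le x\log x+e^y$ gives
$$(\sqrt q-1)^2(1+\Lambda_h)\le q(1+\Lambda_h)\le12\eta+4e^{(1+\Lambda_h)/4}.$$
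Since $P(q>4)\le K_Q$, Hölder's inequality bounds this contribution by $12K_Q+CK_Q^{2/3}$. This proves (19).

Let $p=dR/dP$ and $\Delta=|\sqrt q-\sqrt p|$. Applying (19) to both $Q$ and $R$ gives
$$\mathbb E_P\big[\Delta^2(1+\Lambda_h)\big]\le C(\tau_Q+\tau_R)^2. \tag{20}$$
With $\pi=\mathbb E_P(p-q)_+\in[0,1]$, decompose
$$u_Q=(1-\pi)u_R+\mathbb E_P\big[(q-p)_+u_h\big]+\mathbb E_P\big[(p-q)_+(u_R-u_h)\big].$$
The first term is at most $w_R$.

For the second term, Lemma 6(b) gives $u_h^2\le2\Lambda_h(Nv(L_h)+u_h)$ when $u_h>0$. It follows that
$$u_h\le2\sqrt{\Lambda_h\big(Nv(L_h)+\Lambda_h\big)}.$$
Also $(q-p)_+\le2\sqrt q\,\Delta$. By Cauchy–Schwarz, concavity of $v$, (17) and (20), the second term is at most
$$4\sqrt{Nv(L(Q))+\bar\Lambda}\,\sqrt{\mathbb E_P[\Delta^2\Lambda_h]}\le Cs(L(Q))(\tau_Q+\tau_R).$$

For the third term, use $(p-q)_+\le2\sqrt p\,\Delta$. Cauchy–Schwarz, (16) and (20) bound it by $Cs_R(\tau_Q+\tau_R)$.

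Lemma 9(ii) converts both scales into widths. We obtain a constant $C_1$, depending only on $\delta$, such that
$$u_Q\le w_R+C_1(w_Q+w_R)(\tau_Q+\tau_R)\qquad\text{for all }Q\in\mathcal Q. \tag{21}$$

**Step 7: remove the reference.** Take $A=8C_1$, and require $A\kappa^{1/3}\le1$. Then $A\tau_Q\le1$ and $A\tau_R\le1$, so (13) gives
$$\frac{w_R}{w_Q}\le\frac{1+2A\tau_Q}{1+A\tau_R}\le1+2A\tau_Q-\frac A2\tau_R\le3.$$
Substitution in (21) cancels the terms in $\tau_R$:
$$\frac{u_Q}{w_Q}\le1+2A\tau_Q-\frac A2\tau_R+4C_1(\tau_Q+\tau_R)\le1+3A\tau_Q.$$

Since $NL(Q)-k_Q\le u_Q$, Lemma 9(iii) applies with $\alpha=\alpha_Q$ and $\varepsilon=6A\tau_Q/\sqrt\delta$. It gives $B(k_Q,L(Q))\ge\delta(1-C_2\tau_Q)$, where $C_2$ depends only on $\delta$.

Now fix $\kappa\in(0,1/8]$ with $A\kappa^{1/3}\le1$ and $C_2\kappa^{1/3}\le1/2$. Then
$$B(k_Q,L(Q))\ge\frac\delta{1+2C_2K_Q^{1/3}}\qquad\text{if }K_Q\le\kappa.$$
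If $K_Q>\kappa$, use (18) and $(1+K_Q)^2\le(1+1/\kappa)^2K_Q^2$. For a sufficiently large $C_\delta$, both cases give $B(k_Q,L(Q))\ge\delta_{K_Q}$. This is the first assertion of the theorem. □

## E PROOF OF THEOREM 3

Assume binary losses. Put $g(z)=\mathbb E_P\ell(h,z)$ and $r=L(P)$. If $r\in\{0,1\}$, then almost surely $\widehat L_h=L_h=r$ for $P$-almost every $h$, and both claims are immediate. Otherwise, put $\sigma^2=\mathbb E[g(Z)(1-g(Z))]$ and $\omega=\sigma^2/v(r)\ge4\sigma^2$.

**The prior event.** The event $\{r>\mathrm{CP}_{N,\delta}(k_P)\}$ is either empty or equal to $\{\sum_ig(Z_i)\le k\}$, where $k$ is the largest count with $B(k,r)<\delta$. By Proposition 2, its probability is at most $\delta(1-\omega/31)$. We spend $\delta\omega/62$ on each of two further events.

**Inequality (4).** Put
$$Y_h=\sqrt N\big[(L_h-\widehat L_h)-(r-\widehat L_S(P))\big],$$
so that $\mathbb E_PY_h=0$. The variable $\sqrt NY_h$ is a sum of $N$ independent copies of a centered variable $\zeta$ with $|\zeta|\le2$. The variance $\nu_h$ of $\zeta$ satisfies $\nu_h\le1$ and $\mathbb E_P\nu_h\le\sigma^2$. For every real $t$,
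$$\mathbb Ee^{t\zeta}\le1+\frac{\nu_h}4\big(e^{2|t|}-1-2|t|\big)\le1+\nu_h\sinh^2t\le1+\nu_h(e^{t^2}-1).$$
Convexity of the $N$th power gives $\mathbb Ee^{\lambda Y_h}\le1+\nu_h(e^{\lambda^2}-1)$. Averaging over $\lambda\sim\mathcal N(0,1/4)$ yields
$$\mathbb Ee^{Y_h^2/8}\le1+(\sqrt2-1)\nu_h.$$
Apply Markov's inequality to the nonnegative variable $\mathbb E_Pe^{Y_h^2/8}-1$. Outside probability $\delta\omega/62$, we obtain $\mathbb E_Pe^{Y_h^2/8}\le1+6.5/\delta$.

The weighted Pinsker inequality of Bolley & Villani (2005) states that, for measurable $\varphi\ge0$,
$$\int\varphi\,d|Q-P|\le\sqrt{2K_Q\big(1+\log\mathbb E_Pe^{\varphi^2}\big)}.$$
With $\varphi=|Y_h|/\sqrt8$, it gives $\mathbb E_QY_h\le4\sqrt{K_Q\log(18/\delta)}$ for all $Q$. Together with $r\le\mathrm{CP}_{N,\delta}(k_P)$, this is (4).

**Inequality (5).** The function $F=e^{Nf_\beta}$ is jointly convex. Hence
$$H=\mathbb E_PF(\widehat L_h,L_h)-F(\widehat L_S(P),r)\ge0.$$
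For $x\in[0,1]$, we have $0\le1-x+xe^{-\beta}-e^{-\beta x}\le\beta^2x(1-x)/2$. Therefore
$$\mathbb EH=1-\Big(\frac{\mathbb Ee^{-\beta g(Z)}}{1-r+re^{-\beta}}\Big)^N\le\frac{N\beta^2\sigma^2}{2(1-r)}\le\frac{N\beta^2\omega}2.$$
Outside probability $\delta\omega/62$, Markov's inequality gives $H\le31N\beta^2/\delta$.

When $r\le\mathrm{CP}_{N,\delta}(k_P)$, inequality (2) gives $F(\widehat L_S(P),r)\le e^\beta F(k_P/N,r)\le e^\beta/\delta$. Thus $\mathbb E_PF(\widehat L_h,L_h)\le(e^\beta+31N\beta^2)/\delta$. Change of measure and Jensen's inequality prove (5). □

## F PROOFS OF THE CONVERSES

### F.1 Proof of Proposition 4

Fix $a\in(0,1)$, $0<\lambda<\sqrt{2K}$, and $t<az+\sqrt{1-a^2}\,\lambda$. Take $M$ classifiers with a uniform prior. To generate one loss vector, draw a fair bit, and give each classifier a copy flipped independently with probability $(1-a)/2$. Every posterior has risk $1/2$.

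For fixed $M$, the central limit theorem gives
$$X^{(N)}:=\big(2\sqrt N(\tfrac12-\widehat L_h)\big)_{h\le M}\ \Rightarrow\ X:=\big(aW_0+\sqrt{1-a^2}\,W_h\big)_{h\le M},$$
where $W_0,\dots,W_M$ are independent standard normal variables. Consider the open set
$$O=\{x\in\mathbb R^M:Q\cdot x>t\text{ for some }Q\text{ with }K_Q\le K\}.$$

For $Q_h\propto e^{\lambda W_h}$, the law of large numbers gives $\sum_hQ_hW_h\to\lambda$ and $K_Q\to\lambda^2/2<K$ as $M\to\infty$. Hence
$$\liminf_{M\to\infty}\Pr\{X\in O\}\ge\Pr\{aW_0+\sqrt{1-a^2}\,\lambda>t\}>\delta.$$

Fix a large $M$. Since $O$ is open, $\Pr\{X^{(N)}\in O\}>\delta$ for all large $N$. This event must therefore meet the coverage event. On a sample in both, the witnessing posterior satisfies
$$\alpha(K)\le\alpha(K_Q)\le B(k_Q,\tfrac12)\le B\big(\lceil N/2-t\sqrt N/2\rceil,\tfrac12\big).$$
The right side tends to $\bar\Phi(t)$. Finally, take $a=z/\sqrt{z^2+2K}$, and let $\lambda\uparrow\sqrt{2K}$ and $t\uparrow\sqrt{z^2+2K}$. □

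### F.2 Proof of Theorem 5

Write $c_j=\mathrm{CP}_{N,\delta}(j)$. Consider a sample with no $(0,0)$ and with $j<N$ copies of $(1,1)$. Its prior-averaged losses consist of $j$ ones and $N-j$ halves. Thus $D_0+\sum_iD_ix_i$ has the law of $\{1+\mathrm{Beta}(j+1,N-j)\}/2$, and Gaffke's endpoint is $(1+c_j)/2$.

Let $S^*$ be a sample with no $(0,0)$ and with $k\ge1$ copies of $(1,1)$. Suppose $U(S^*,Q_1)<1$, and choose $\theta\in(U(S^*,Q_1),1)$. For $p\in(c_{k-1},1)$, define a law by
$$\mathcal D_p(1,1)=p,\qquad\mathcal D_p(1,0)=(1-p)\theta,\qquad\mathcal D_p(0,1)=(1-p)(1-\theta).$$

Under this law, $L(P)=(1+p)/2$. Coverage therefore fails at $P$ on every sample with at most $k-1$ copies of $(1,1)$. Since $L(Q_1)\ge\theta$, coverage also fails on $S^*$, which is not one of those samples. Simultaneous coverage requires
$$B(k-1,p)+\mathcal D_p^N(\{S^*\})\le\delta.$$
As $p\downarrow c_{k-1}\in(0,1)$, the first term tends to $\delta$ and the second has a positive limit. This is a contradiction. □
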